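# Sharp Lower Bounds on the Number of Constraints in Approximation Schemes for Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation scheme of Lin and Fukushima replaces $m$ complementarity conditions by $2m$ quadratic inequalities, where that of Scholtes uses $3m$. We ask whether this number can be reduced further without auxiliary variables. We consider schemes built from polynomials of bounded degree and $R$ square roots of positive polynomials whose limits satisfy a nonvanishing condition. We prove that, if the Lagrangians stay bounded at the nondegenerate solutions of certain elementary test problems, then at least $2m-\min\{R,m\}$ constraints are needed, and that this bound is attained. Thus the Lin–Fukushima scheme ($R=0$) and the usual smoothing scheme ($R=m$) are both optimal in this class. A quadratic scheme with fewer than $2m$ constraints cannot even keep the Hessians of the Lagrangians bounded below on the test problems. For polynomial constraints of bounded degree that are jointly affine in the first members of the pairs, the bound $2m$ holds with no assumption on the Lagrangians. Finally, for polynomial relaxations, the exact minimum falls from $2m$ to $m$ if the condition on the Lagrangians is dropped, to $m+1$ if the degree bound is dropped, and to $1$ if both are.

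**Key Words.** mathematical program with complementarity constraints, relaxation, smoothing, number of constraints, bounded multipliers, semialgebraic set.

**AMS subject classifications.** 90C30, 90C33, 14P10.

## 1 Introduction

This paper concerns the mathematical program with complementarity constraints

$$
\begin{array}{ll}
\min & f(z)\\
\text{s.t.} & g(z)\le 0,\quad h(z)=0,\quad (G(z),H(z))\in\mathcal C,
\end{array}\tag{1.1}
$$

where all functions are twice continuously differentiable and

$$
\mathcal C=\{(a,b)\in\mathbb R^m\times\mathbb R^m:\ a\ge0,\ b\ge0,\ a^Tb=0\}.
$$

A standard approach is to replace $\mathcal C$ by better behaved sets that depend on a parameter $\varepsilon>0$. Scholtes [14] used the $3m$ inequalities $a_i\ge0$, $b_i\ge0$, $a_ib_i\le\varepsilon$. Aggregating the products leaves $2m+1$ inequalities, see [12]. Lin and Fukushima [11] removed the sign constraints and reached $2m$ with

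$$
\varepsilon^2-a_ib_i\ge0,\qquad (a_i+\varepsilon)(b_i+\varepsilon)-\varepsilon^2\ge0,\qquad i=1,\dots,m. \tag{1.2}
$$

Smoothing methods [5, 6] need only $m$ equations, such as

$$
a_i+b_i-\sqrt{(a_i-b_i)^2+4\varepsilon^2}=0,\qquad i=1,\dots,m, \tag{1.3}
$$

but they use $m$ square roots. Many later schemes have been proposed and compared, mainly by the stationarity of their limit points [8–10]. We ask how far the reduction made in [11] can be continued.

To state the question precisely, write $w=(a,b)$ and consider sets

$$
S_k=\big\{w:\ q_j^k\big(w,\sqrt{\rho^k(w)}\big)\ge0\ \ (j\notin E),\quad q_j^k\big(w,\sqrt{\rho^k(w)}\big)=0\ \ (j\in E)\big\}. \tag{1.4}
$$

Here $j$ runs over $\{1,\dots,N\}$, the $q_j^k$ are polynomials in $(w,y)$ with $y\in\mathbb R^R$, and $\rho^k=(\rho_1^k,\dots,\rho_R^k)$ consists of everywhere positive polynomials of bounded degree. Square roots are taken componentwise. We assume that, coefficientwise,

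$$
\rho_l^k\to\bar\rho_l\quad\text{with}\quad \bar\rho_l(0,\cdot)\not\equiv0,\qquad l=1,\dots,R. \tag{1.5}
$$

Thus the roots remain smooth in the limit at almost all points $(0,b)$, as they do in (1.3).

We call $\{S_k\}$ a *scheme with $N$ constraints and $R$ roots* if it converges to $\mathcal C$. This means that every point of $\mathcal C$ is a limit of points $w^k\in S_k$, and every accumulation point of points $w^k\in S_k$ lies in $\mathcal C$. An equation counts as one constraint, and the coefficients of the $q_j^k$ may depend on $k$ in any way. A scheme has *bounded degree* if the degrees of the $q_j^k$ are bounded. It is *polynomial* if $R=0$, and it is a *relaxation* if $E=\emptyset$ and $\mathcal C\subseteq S_k$ for all $k$. Each scheme gives the approximating problems

$$
\begin{array}{ll}
\min & f(z)\\
\text{s.t.} & g(z)\le 0,\quad h(z)=0,\quad (G(z),H(z))\in S_k.
\end{array}\tag{1.6}
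$$

Our main result is that a scheme of bounded degree must satisfy

$$N+R\ge 2m$$

if its Lagrangians are to stay bounded at the nondegenerate solutions of some elementary test problems. Both (1.2) and (1.3) have this property and give equality. Within this class, raising the degree saves no constraint, and each of the first $m$ square roots saves exactly one.

The closest published lower bounds that we know belong to real algebraic geometry. The theory of Bröcker [3] and Scheiderer [13] determines how many polynomial inequalities are needed to describe basic semialgebraic sets. In particular, the open orthant of $\mathbb R^m$ needs $m$. See also [7] for polyhedra and [4] for limits of semialgebraic families. Lemma 2.2 below is an elementary form of the fan argument of that theory [1]. Applied to one face of $\mathcal C$, it accounts for only $m$ constraints. The additional step here is to show that the $m$ constraints which hold $S_k$ close to the face cannot be among those which determine the signs on it.

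Section 2 proves a counting theorem for the vertices of the sets $S_k$. Section 3 derives the lower bounds, shows that they are attained, and determines the minimum for polynomial relaxations when either assumption is removed.

## 2 Some Results on Vertices

In this section we allow $a\in\mathbb R^p$ with $0\le p\le m$, while $b\in\mathbb R^m$. The sets $S_k$ are given by (1.4)–(1.5) with all degrees at most $d$, and no convergence is assumed. For polynomials $P^k$ and $P$ in $(w,y)$ we write

$$
\hat P^k(w)=P^k\big(w,\sqrt{\rho^k(w)}\big),\qquad \hat P(w)=P\big(w,\sqrt{\bar\rho(w)}\big).
$$

The group $\{\pm1\}^m$ acts on $\mathbb R^m$ by componentwise multiplication. We first choose coordinates in which each root is analytic, at the cost of one sign.

**Lemma 2.1** *There exist a monomial map $\pi:\mathbb R^m\to\mathbb R^m$, a box $T=(-\theta,\theta)^m$, analytic functions $Y_1,\dots,Y_R$ on $T$, and a subgroup $\Gamma\subseteq\{\pm1\}^m$ of index at most $2^R$ with the following properties.*

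*(a) $\pi$ is a homeomorphism of $(\mathbb R\setminus\{0\})^m$ onto itself, and on this set $\pi(t)>0$ if and only if $t>0$.*

*(b) On $T_\Gamma=\{\sigma t:\ \sigma\in\Gamma,\ t\in T,\ t>0\}$ we have $Y_l(t)=\sqrt{\bar\rho_l(0,\pi(t))}>0$.*

*Proof:* Let $M=d+1$, $\pi_m(t)=t_m$, and $\pi_i(t)=t_i\,\pi_{i+1}(t)^M$ for $i<m$. The inverse is given by $t_m=b_m$ and $t_i=b_i/b_{i+1}^M$, which proves (a).

For a monomial $b^\nu$ of degree at most $d$, the exponent of $t_i$ in $\pi(t)^\nu$ is $\sum_{j\le i}\nu_jM^{i-j}$. This is the number with digits $\nu_1,\dots,\nu_i$ in base $M$. Hence distinct monomials of $\bar\rho_l(0,\cdot)$ remain distinct after substitution, and the lexicographically smallest one divides all the others. Therefore

$$\bar\rho_l(0,\pi(t))=t^{\kappa_l}\,\chi_l(t)$$

for an exponent vector $\kappa_l$ and a polynomial $\chi_l$ with $\chi_l(0)\ne0$. Since $\bar\rho_l\ge0$, the entries of $\kappa_l$ are even and $\chi_l(0)>0$. Choose $\theta$ so that all $\chi_l$ are positive on $T$, and put

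$$Y_l(t)=t^{\kappa_l/2}\sqrt{\chi_l(t)},\qquad \Gamma=\{\sigma:\ \sigma^{\kappa_l/2}=1,\ l=1,\dots,R\}.$$

These have the stated properties. □

**Lemma 2.2** *Given finitely many analytic functions $\varphi\not\equiv0$ on $T$, there is $t^*\in T$, $t^*>0$, such that each $\varphi$ is nonzero at all points $\sigma t^*$, and*

$$\sigma\mapsto\operatorname{sign}\big(\varphi(\sigma t^*)/\varphi(t^*)\big)$$

*is a homomorphism from $\{\pm1\}^m$ to $\{\pm1\}$.*

*Proof:* Take positive weights $\omega_1,\dots,\omega_m$ that are linearly independent over the rationals, and let $t(s)=(s^{\omega_1},\dots,s^{\omega_m})$. The Taylor series of $\varphi$ at $0$ has a unique nonzero term $ct^\nu$ of least weight $\omega^T\nu$. By Taylor's theorem,

$$\varphi(\sigma t(s))=c\,\sigma^\nu s^{\omega^T\nu}(1+o(1))\qquad(s\downarrow0).$$

Take $t^*=t(s)$ with $s$ small. □

From now on we fix the objects of Lemma 2.1 and put

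$$\Omega=\{\pi(t):\ t\in T,\ t>0\}.$$

This is a nonempty, bounded, open semialgebraic subset of the positive orthant. We call a polynomial $P(a,b,y)$ *flat* if the analytic function $P(0,\pi(t),Y(t))$ vanishes identically on $T$. In that case $\hat P(0,\pi(t))=0$ on $T_\Gamma$.

A *pivot* consists of a set $A\subseteq\{1,\dots,N\}$ with $|A|\ge p$ and a sequence $P^k=(P_1^k,\dots,P_p^k)$ of polynomials of degree at most $d$, of one of the following two types.

- **Type I.** $P^k\to P$, the components of $P$ are flat, and $\det\nabla_a\hat P(0,v)\ne0$ for at least one $v\in\Omega$.
- **Type II.** $R=0$ and each $P^k$ is affine in $a$.

A *vertex* of $S_k$ for this pivot is a point $w\in S_k$ such that

$$\hat q_j^k(w)=0\quad(j\in A),\qquad \hat P^k(w)=0.$$

For type II we also require $\det\nabla_aP^k(w)\neq0$. If $p=0$, the empty determinant is $1$, so every point of $S_k$ is a vertex for the pivot with $A=\emptyset$.

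**Theorem 2.1** *Suppose that every accumulation point $(a,b)$ of points $w^k\in S_k$ satisfies $b\ge0$. Let $V_k$ be the set of vertices of $S_k$ for a fixed finite family of pivots. If*

$$\operatorname{dist}((0,v),V_k)\to0\qquad\text{for every }v\in\Omega, \tag{2.1}$$

*then $N\ge p+\max\{m-R,0\}$.*

*Proof:* The family is nonempty by (2.1), so $N\ge p$. We suppose that $N<p+m-R$ and derive a contradiction.

*Step 1: reduction to an analytic family.* Multiplying the $q_j^k$, and the $P^k$ of type II, by positive constants changes neither $S_k$ nor $V_k$. After doing so and passing to a subsequence, we may assume that the vector $c^k$ of all coefficients of the $\rho_l^k$, $q_j^k$ and $P^k$ converges to some $\bar c$.

For a coefficient vector $c$ with positive radicands, define $S(c)$ and $V(c)$ by the same formulas as $S_k$ and $V_k$. Let $X$ be the set of pairs $(c,\tau)$ with positive radicands and $\tau>0$ such that

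$$
(a,b)\in S(c),\ \ \|(a,b)\|\le1/\tau\quad\Longrightarrow\quad \min_i b_i\ge-\tau, \tag{2.2}
$$

$$
\text{for each }v\in\Omega\text{ there is }w\in V(c)\text{ with }\|w-(0,v)\|\le\tau. \tag{2.3}
$$

By the Tarski–Seidenberg theorem, $X$ is semialgebraic.

For fixed $\tau$ we have $(c^k,\tau)\in X$ for all large $k$. Indeed, (2.2) follows from the first assumption by compactness. The convergence in (2.1) is uniform, because distance functions are 1-Lipschitz and $\Omega$ is bounded, and this gives (2.3). Hence $(\bar c,0)$ is in the closure of $X$.

The curve selection lemma [2, Proposition 8.1.13] states that, for any point in the closure of a semialgebraic set, there is an analytic curve on $(-1,1)$ which takes this value at $0$ and maps $(0,1)$ into the set. Let $(c(\varepsilon),\tau(\varepsilon))$ be such a curve for $X$ and $(\bar c,0)$. We mark the corresponding functions with a superscript $\varepsilon$.

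*Step 2: expansion of the vertices.* Discard any pivot of type II whose determinant vanishes identically along the curve, since it has no vertices. For each remaining pivot we construct an analytic function $D\not\equiv0$ on $T$ and Laurent series

$$
\alpha(t,\varepsilon)=\sum_{n\ge n_0}\alpha_n(t)\varepsilon^n,\qquad r_j(t,\varepsilon)=\sum_{n\ge n_0}r_{j,n}(t)\varepsilon^n\quad(j=1,\dots,N). \tag{2.4}
$$

Here $\alpha$ has $p$ components, and every coefficient is an analytic function on $T$ divided by a power of $D$. The same series will have the following properties at *every* $t^0\in T_\Gamma$ with $D(t^0)\ne0$.

(i) After multiplication by $\varepsilon^{-n_0}$, they converge to analytic functions near $(t^0,0)$, and $r_j(t,\varepsilon)=\hat q_j^\varepsilon(\alpha(t,\varepsilon),\pi(t))$ there for $\varepsilon>0$.

(ii) If $(a,\pi(t))$ is a vertex of $S(c(\varepsilon))$ for this pivot, with $\varepsilon>0$ and $(a,t,\varepsilon)$ close to $(0,t^0,0)$, then $a=\alpha(t,\varepsilon)$.

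Consider first a pivot of type I. By Lemma 2.1(b), $\hat P^\varepsilon$ and $\hat q_j^\varepsilon$ are analytic in $(a,b,\varepsilon)$ near $(0,\pi(t),0)$ for every $t\in T_\Gamma$. Each of their partial derivatives at this point is a polynomial in $\pi(t)$, the $Y_l(t)$ and the $1/Y_l(t)$, given by one formula on all of $T_\Gamma$. In particular,

$$\det\nabla_a\hat P(0,\pi(t))=D_0(t)\Big/\prod_lY_l(t)^p$$

with $D_0$ analytic on $T$ and $D_0\not\equiv0$. Put $D=D_0\prod_lY_l$.

Since $P$ is flat, the implicit function theorem gives a locally unique analytic solution $a=\alpha(t,\varepsilon)$ of $\hat P^\varepsilon(a,\pi(t))=0$ near $(0,t^0,0)$, and $\alpha(t,0)=0$. Differentiate this equation repeatedly with respect to $\varepsilon$ at $\varepsilon=0$. This expresses each $\alpha_n$ as a polynomial in the partial derivatives above and the entries of the inverse Jacobian. The chain rule does the same for each $r_{j,n}$. These expressions have the required form and do not depend on $t^0$.

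For a pivot of type II, write

$$\det\nabla_aP^\varepsilon(0,\pi(t))=\varepsilon^{n}\big(D(t)+O(\varepsilon)\big),\qquad D\not\equiv0.$$

Cramer's rule gives $\alpha$, and substitution into the polynomial $q_j^\varepsilon$ gives $r_j$. Properties (i) and (ii) follow.

*Step 3: a change of signs.* Each scalar series in (2.4) is either zero or has a first coefficient that is not identically zero, which we call its leading coefficient. Apply Lemma 2.2 to the functions $D$ and the numerators of the leading coefficients, for all pivots together. Let $t^*$ be the resulting point, and put $v=\pi(t^*)\in\Omega$.

By (2.3) and Lemma 2.1(a), there are vertices $(a_\varepsilon,\pi(t_\varepsilon))$ with $a_\varepsilon\to0$ and $t_\varepsilon\to t^*$. Along some sequence $\varepsilon\downarrow0$ they belong to one pivot, with index set $A$. By (ii), $a_\varepsilon=\alpha(t_\varepsilon,\varepsilon)$ for small $\varepsilon$ in this sequence. No leading coefficient vanishes at $t^*$, so $a_\varepsilon\to0$ implies that $\alpha$ contains only positive powers of $\varepsilon$.

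Let $J$ be the set of $j$ for which $r_j$ is not the zero series. For $j\in J$ and small $\varepsilon$, the value $r_j(t_\varepsilon,\varepsilon)$ is nonzero and has the sign of the leading coefficient at $t^*$. It is also the value of the $j$th constraint at a vertex. Hence $j\notin A\cup E$, and the leading coefficient is positive at $t^*$. In particular,

$$|J|\le N-p<m-R.$$

By Lemma 2.2, the signs at $\sigma t^*$ of the leading coefficients of the $r_j$, $j\in J$, define a homomorphism $\Gamma\to\{\pm1\}^J$. Since $|\Gamma|\ge2^{m-R}$, its kernel contains some $\sigma\ne(1,\dots,1)$. Apply (i) at $t^0=\sigma t^*$. For small $\varepsilon>0$,

$$r_j(\sigma t^*,\varepsilon)>0\quad(j\in J),\qquad r_j(\sigma t^*,\varepsilon)=0\quad(j\notin J).$$

Thus $(\alpha(\sigma t^*,\varepsilon),\pi(\sigma t^*))\in S(c(\varepsilon))$. These points tend to $(0,\pi(\sigma t^*))$, and $\pi(\sigma t^*)$ has a negative component by Lemma 2.1(a). As $\tau(\varepsilon)\to0$, this contradicts (2.2). □

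## 3 Analysis of the Number of Constraints

We return to $a,b\in\mathbb R^m$. Let $z$ be feasible for (1.6), and put $w=(G(z),H(z))$. The point $z$ is *stationary* if there are multipliers $\lambda,\mu,\delta$ such that the polynomial

$$\Lambda^k=\sum_{j=1}^N\delta_jq_j^k$$

satisfies

$$
\nabla f(z)+\nabla g(z)^T\lambda+\nabla h(z)^T\mu-\nabla G(z)^T\nabla_a\hat\Lambda^k(w)-\nabla H(z)^T\nabla_b\hat\Lambda^k(w)=0, \tag{3.1}
$$

where the multipliers of inequalities are nonnegative and those of inactive constraints vanish. The Lagrangian of (1.6) is $f+\lambda^Tg+\mu^Th-\hat\Lambda^k(G,H)$. Unlike $\delta$, the polynomial $\Lambda^k$ is unaffected by rescaling the constraints.

For $u\in\mathbb R^m$ and $v>0$, consider the *test problem*

$$
\min\ \ u^Ta+\tfrac12\|b-v\|^2\qquad\text{s.t.}\quad(a,b)\in\mathcal C. \tag{3.2}
$$

The point $(0,v)$ is a strict local minimizer of (3.2). It is nondegenerate, in the sense that no pair has both members zero.

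We say that a scheme has *bounded Lagrangians* if, for every test problem, the approximating problems have, for large $k$, stationary points $w^k\to(0,v)$ with multipliers such that $\Lambda^k$ and each of its partial derivatives are bounded on bounded sets, uniformly in $k$. For schemes of bounded degree, this means that the Euclidean norm $\|\Lambda^k\|$ of the coefficient vector is bounded. It holds in particular when the coefficients of the constraints and the multipliers are bounded.

More generally, let $\bar z$ be feasible for (1.1) with $G(\bar z)=0$ and $H(\bar z)>0$. The *MPEC-LICQ* holds at $\bar z$ if the gradients of the components of $G$ and $h$ and of the active components of $g$ are linearly independent. The point is *weakly stationary* if

$$
\nabla f(\bar z)+\nabla g(\bar z)^T\bar\lambda+\nabla h(\bar z)^T\bar\mu-\nabla G(\bar z)^T\bar u=0,\qquad\bar\lambda\ge0,\quad\bar\lambda^Tg(\bar z)=0. \tag{3.3}
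$$

Both conditions hold at $(0,v)$ in (3.2), with $\bar u=u$.

**Theorem 3.1** *Consider a scheme of bounded degree with $N$ constraints and $R$ roots, where $N<2m-\min\{R,m\}$. There exist an infinite index set $\mathcal K$, a nonempty open set $U$ of positive vectors, and for each $v\in U$ a finite union $Z(v)$ of proper subspaces of $\mathbb R^m$, all depending only on the scheme, with the following property.*

*Let $\bar z$ be a weakly stationary point of any problem (1.1) at which the MPEC-LICQ holds and*

$$G(\bar z)=0,\qquad H(\bar z)=v\in U,\qquad \bar u\notin Z(v).$$

*If stationary points $z^k$ of (1.6) converge to $\bar z$ along $\mathcal K$, then $\|\Lambda^k\|\to\infty$ along $\mathcal K$ for every choice of multipliers.*

*Proof:* For $A\subseteq\{1,\dots,N\}$, let $W_A^k=\operatorname{span}\{q_j^k:j\in A\}$. Pass to a subsequence along which, for every $A$, these spaces have constant dimension and have orthonormal bases converging to a basis of a space $W_A$.

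Call $A$ *flat* if all members of $W_A$ are flat. For $v\in\Omega$, put

$$L_A(v)=\{\nabla_a\hat P(0,v):\ P\in W_A\}.$$

Suppose that $A$ is flat and $L_A(v)=\mathbb R^m$ for some $v\in\Omega$. Then $|A|\ge\dim W_A\ge m$. Choose $P_1,\dots,P_m\in W_A$ with linearly independent gradients $\nabla_a\hat P_i(0,v)$, and choose $P_i^k\in W_A^k$ converging to them. This defines a pivot of type I. Fix one such pivot for each such $A$, and let $V_k$ be the set of their vertices.

By Theorem 2.1 with $p=m$, condition (2.1) fails at some point of $\Omega$. Hence there are an infinite index set $\mathcal K$, a nonempty open set $U\subseteq\Omega$ and $\eta>0$ such that

$$\operatorname{dist}((0,v),V_k)\ge\eta,\qquad v\in U,\ k\in\mathcal K, \tag{3.4}$$

where the distance to the empty set is infinite. The zero set of a nonzero analytic function on $T$ is nowhere dense. We may therefore shrink $U$ so that, for each $A$ that is not flat, some $P\in W_A$ has $\hat P(0,v)\ne0$ throughout $U$. Let $Z(v)$ be the union of those $L_A(v)$ that are proper subspaces.

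Now let $\bar z$ and $z^k$ be as in the statement, and put $w^k=(G(z^k),H(z^k))$. Suppose that $\Lambda^k$ is bounded along a subsequence of $\mathcal K$. We may assume that the set $A=\{j:\hat q_j^k(w^k)=0\}$ is constant and that $\Lambda^k\to\Lambda\in W_A$.

Every $P^k\in W_A^k$ satisfies $\hat P^k(w^k)=0$. Hence $\hat P(0,v)=0$ for all $P\in W_A$, and $A$ is flat by the choice of $U$. In particular, $\hat\Lambda(0,\cdot)$ vanishes on $\Omega$, so $\nabla_b\hat\Lambda(0,v)=0$.

Since $\bar\rho(0,v)>0$, we have $\nabla\hat\Lambda^k(w^k)\to\nabla\hat\Lambda(0,v)$. By the MPEC-LICQ, the multipliers $\lambda,\mu$ in (3.1) converge as well. Comparing the limit of (3.1) with (3.3) and using the MPEC-LICQ again, we obtain

$$\bar u=\nabla_a\hat\Lambda(0,v)\in L_A(v).$$

As $\bar u\notin Z(v)$, it follows that $L_A(v)=\mathbb R^m$. Thus $A$ carries one of the chosen pivots, and $w^k\in V_k$. Since $w^k\to(0,v)$, this contradicts (3.4). □

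We can now answer the question raised in Section 1.

**Theorem 3.2** *Among schemes of bounded degree with at most $R$ roots and bounded Lagrangians, the least number of constraints is*

$$2m-\min\{R,m\}.$$

*It is attained by (1.2) for $R=0$ and by (1.3) for $R\ge m$.*

*Proof:* The lower bound follows from Theorem 3.1, applied to a test problem with $v\in U$ and $u\notin Z(v)$.

For the upper bound, let $\varepsilon_k\downarrow0$. Use (1.3) for $\min\{R,m\}$ pairs and (1.2) for the others. The radicands satisfy (1.5). Equation (1.3) says that $a_i,b_i>0$ and $a_ib_i=\varepsilon_k^2$. The inequalities (1.2) hold on $\mathcal C$, and they imply

$$-\varepsilon_k(a_i+b_i)\le a_ib_i\le\varepsilon_k^2,\qquad a_i+b_i\ge-\varepsilon_k.$$

It follows that $S_k$ converges to $\mathcal C$.

Given a test problem, take a closed ball $B$ around $(0,v)$ on which $b>0$. Then $(0,v)$ is the unique minimizer over $\mathcal C\cap B$. Hence minimizers $w^k$ over $S_k\cap B$ exist for large $k$ and converge to $(0,v)$.

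The two functions in (1.2) have the sum $\varepsilon_k(\varepsilon_k+a_i+b_i)$, which is positive at $w^k$ for large $k$. So at most one constraint is active for each pair. The gradient of each constraint for the $i$th pair tends to a nonzero multiple of $(e_i,0)$, where $e_i$ is the $i$th unit vector. The active gradients are therefore uniformly linearly independent. Consequently $w^k$ is stationary with bounded multipliers, and $\Lambda^k$ is bounded. □

Lin and Fukushima [11, Theorem 3.5] assume that the smallest eigenvalues of the Hessians of the Lagrangians are bounded below. For (1.2), this holds on every test problem along the points just constructed. No quadratic scheme with fewer constraints has this property.

**Corollary 3.1** *Consider a polynomial scheme of degree at most two with $N<2m$. Let $\mathcal K$, $v\in U$ and $u\notin Z(v)$ be as in Theorem 3.1. If stationary points $w^k$ of the approximations of (3.2) converge to $(0,v)$, then the smallest eigenvalue of the Hessian of the Lagrangian tends to $-\infty$ along $\mathcal K$.*

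*Proof:* Suppose that it is bounded below along a subsequence of $\mathcal K$. By Theorem 3.1, $\|\Lambda^k\|\to\infty$, and we may assume that $\Lambda^k/\|\Lambda^k\|\to\Lambda\ne0$. Put $\bar w=(0,v)$. Since $\Lambda^k(w^k)=0$ and $\nabla\Lambda^k(w^k)\to(u,0)$, both $\Lambda$ and $\nabla\Lambda$ vanish at $\bar w$. The eigenvalue bound then gives

$$\Lambda(w)=-(w-\bar w)^TQ(w-\bar w)$$

with $Q$ positive semidefinite. On the other hand, $\Lambda^k\ge0$ on $S_k$, so $\Lambda\ge0$ on $\mathcal C$. Thus $Q(w-\bar w)=0$ on $\mathcal C$. The affine hull of $\mathcal C$ is $\mathbb R^{2m}$, so $Q=0$, a contradiction. □

The constraints (1.2), like those of [9, 14], are affine in $a$ for fixed $b$. For such schemes no assumption on the Lagrangians is needed.

**Theorem 3.3** *Consider a polynomial scheme of bounded degree with $N$ constraints.*

*(a) If every $q_j^k$ is affine in $a$, then $N\ge2m$.*

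*(b) If the scheme is a relaxation and every $q_j^k$ is convex in $(a_1,\dots,a_p)$, where $0\le p\le m$, then $N\ge m+p$. This bound is attained for every $p$.*

*Proof:* (a) Let $v>0$, and choose $(a^k,b^k)\in S_k$ converging to $(0,v)$. The polyhedra

$$\Pi_k=\{a:\ (a,b^k)\in S_k\}$$

contain $a^k$, and we claim that they shrink to $\{0\}$. Otherwise, by convexity, infinitely many of them contain a point of one fixed positive norm. This yields a point $(a,v)\in\mathcal C$ with $a\ne0$, which is impossible.

Thus $\Pi_k$ is a nonempty polytope for large $k$. At any of its extreme points, $m$ constraints with linearly independent $a$-gradients are active. Take the pivots of type II given by all sets $A$ with $|A|=m$ and $P^k=(q_j^k)_{j\in A}$. Then (2.1) holds, and Theorem 2.1 gives $N\ge2m$.

(b) For $a'\in\mathbb R^p$, put

$$\tilde q_j^k(a',b)=q_j^k(0,b)+\sum_{i=1}^p a_i'\,\frac{\partial q_j^k}{\partial a_i}(0,b).$$

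By convexity, $\tilde q_j^k(a',b)\le q_j^k((a',0),b)$. The sets $\tilde S_k=\{\tilde q_j^k\ge0\text{ for all }j\}$ contain $\{0\}\times\mathbb R^m_+$, and their accumulation points $(a',b)$ satisfy $((a',0),b)\in\mathcal C$. The argument for (a) applies to $\tilde S_k$, with $p$ in place of $m$ as the dimension of $\Pi_k$ and the size of $A$. It gives $N\ge p+m$.

For equality, use (1.2) for the first $p$ pairs, and for each other pair use the single inequality

$$\varepsilon_k(a_i+b_i)-(a_ib_i)^2\ge0. \tag{3.5}$$

It holds on $\mathcal C$, implies $a_i+b_i\ge0$, and forces $a_ib_i=0$ in the limit. □

**Corollary 3.2** *A polynomial relaxation of degree at most two that contains no monomial $a_ia_j$ with $i\ne j$ has at least $2m$ constraints.*

*Proof:* Each constraint is nonnegative on the ray $\{(se_i,0):s\ge0\}$, so its coefficient of $a_i^2$ is nonnegative. It is therefore convex in $a$, and Theorem 3.3(b) applies with $p=m$. □

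**Remark:** Inequality (3.5) illustrates the cost of using fewer constraints. At feasible points near $(0,v)$ we have $a_i=O(\sqrt{\varepsilon_k})$, so its gradient is $O(\sqrt{\varepsilon_k})$. In a test problem with $u_i\neq0$, its multiplier grows at least like $\varepsilon_k^{-1/2}$.

Finally we determine what each of the two assumptions in Theorem 3.2 contributes.

**Theorem 3.4** *The least number of constraints of a polynomial relaxation is*

*(a) $2m$, if bounded degree and bounded Lagrangians are required;*

*(b) $m$, if only bounded degree is required;*

*(c) $m+1$, if only bounded Lagrangians are required;*

*(d) $1$, if neither is required.*

*Proof:* Part (a) follows from Theorem 3.2, since (1.2) is a relaxation. Part (b) is Theorem 3.3(b) with $p=0$.

For the remaining constructions, put

$$\psi_k(a,b)=m-\sum_{i=1}^m\Big(1-\frac{a_i+b_i}{k}\Big)^{2k^2+1}.$$

The exponent is odd, so $\psi_k\ge0$ whenever $a+b\ge0$. If $w^k\to(a,b)$ with $a_i+b_i<0$ for some $i$, then all terms of the sum are eventually positive and the $i$th tends to infinity. Hence $\psi_k(w^k)\to-\infty$. Choose $\tau_k\downarrow0$ so fast that $\tau_k\psi_k$ and its derivatives up to order $k$ are bounded by $1/k$ on the ball of radius $k$.

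The single inequality $\tau_k\psi_k-\sum_i(a_ib_i)^2\ge0$ holds on $\mathcal C$. In the limit it forces $a+b\ge0$ and $a_ib_i=0$ for all $i$. At least one constraint is clearly needed, so (d) follows.

For (c), use

$$a_ib_i+\tau_k\ge0\quad(i=1,\dots,m),\qquad \tau_k\psi_k(a,b)-a^Tb\ge0. \tag{3.6}$$

These inequalities hold on $\mathcal C$, and their left-hand sides add up to $\tau_k(m+\psi_k)$. Thus accumulation points satisfy $a+b\ge0$, $a_ib_i\ge0$ and $a^Tb\le0$, and so they lie in $\mathcal C$.

Near $(0,v)$ with $v>0$, the sum is positive, so at most $m$ constraints are active. Along $w^k\to(0,v)$, their gradients tend to $(v_ie_i,0)$ and $(-v,0)$. Any $m$ of these vectors are linearly independent. As in the proof of Theorem 3.2, the scheme has bounded Lagrangians.

It remains to exclude $N\le m$ in (c). Fix $v>0$, and let $\Lambda_0^k,\Lambda_1^k,\dots,\Lambda_m^k$ be the bounded sequences belonging to the test problems with

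$$u^0=-(e_1+\dots+e_m),\qquad u^i=e_i\quad(i=1,\dots,m).$$

Their second derivatives are locally bounded, so $\nabla_a\Lambda_i^k(0,v)\to u^i$. Hence $\Lambda_1^k,\dots,\Lambda_m^k$ are linearly independent for large $k$. If $N\le m$, then $N=m$, and the $q_j^k$ are linearly independent and span the same space. Therefore

$$\Lambda_0^k+\sum_{i=1}^m\gamma_i^k\Lambda_i^k=0$$

for some numbers $\gamma_i^k$. Taking gradients at $(0,v)$ shows that $\gamma_i^k\to1$. Every $\Lambda_i^k$ is a nonnegative combination of the independent polynomials $q_j^k$, so all the multipliers vanish for large $k$. This contradicts $\nabla_a\Lambda_1^k(0,v)\to e_1$. □

## 4 Concluding Remarks

We have shown that the $2m$ constraints of the Lin–Fukushima scheme cannot be reduced by any polynomial scheme of bounded degree that has bounded Lagrangians or is affine in $a$. When square roots satisfying (1.5) are admitted, that scheme and the smoothing scheme are the two ends of the optimal trade-off $N+R=2m$ among schemes of bounded degree with bounded Lagrangians. The obstruction is algebraic, since (3.6) attains $m+1$ once the degree may grow.

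Our results do not cover auxiliary variables, nested roots, or piecewise defined constraints. We have also not determined the minimum for general polynomial relaxations of degree two or three when nothing is assumed about the Lagrangians. It lies between $m$ and $2m$. A quadratic relaxation with fewer than $2m$ constraints, if one exists, must contain products $a_ia_j$ with $i\ne j$ and must exhibit the behavior described in Corollary 3.1.
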